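# The error-driven ranking model of the acquisition of phonotactics: How many constraints does $\mathscr F$-simplicity cost?

Claude

*Autonomous unpublished manuscript*

A learner of phonotactics who hears only licit forms is never told that its grammar admits too many. Magri (2013a) proves that the error-driven ranking model of Optimality Theory (OT; Prince and Smolensky 2004) escapes this danger on the *$\mathscr F$-simple* patterns, those that can be described without ranking one faithfulness constraint relative to another. His theorem needs the faithfulness constraints to stay low during learning. It also asks three things of the typology: every grammar is idempotent, every unfaithful mapping violates a faithfulness constraint, and candidacy is symmetric. Section 1 recalls this result.

How far can the guarantee be made to reach? Whether a pattern is $\mathscr F$-simple depends on the constraints used to analyze it. A family of patterns which falls outside the theorem can thus be *reanalyzed* so as to fall inside. One markedness constraint per pattern always suffices, but that merely lists the patterns. Section 2 poses the problem of how many are really needed when the constraints and the candidates may be chosen freely.

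The first main result is an exact answer under Magri's assumptions, for finite families with a most restrictive member. The number needed equals the number of *inviolable* surface filters needed to describe the family. Ranking, violability and the choice of candidates save nothing. In particular, Magri's own voicing example, extended from two to $k$ obstruent classes, has $2k+1$ constraints, but every such reanalysis of it needs at least $2^k$. Section 3 states these results.

The second main result is that this barrier disappears when idempotency is required only of the target grammars and of the grammars reached at convergence. Take any $N$ patterns with a most restrictive member, and let the learner hear utterances, which are licit when all their words are. Suppose that the longest chain of nested patterns has $h$ steps. Every error-driven learner, of whatever design, can be forced to make $h$ errors. I construct a reanalysis, with artificial constraints and candidates, on which plain constraint demotion learns each pattern exactly with $O(h\log N)$ errors. In this setting, no error-driven learner can thus improve on the $\mathscr F$-simple approach by more than a factor $O(\log N)$. The size of the construction is asymptotically optimal in the worst case. Section 4 states these results, and sections 5 and 6 contain the proofs.

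## 1. The EDRA model and $\mathscr F$-simple patterns

A *typology* consists of a countable set $X$ of forms, a candidate set $Gen(x)\subseteq X$ containing $x$ for each form $x$, and finitely many constraints with non-negative integer values. A markedness constraint $M(y)$ looks only at the candidate. A faithfulness constraint $F(x,y)$ satisfies $F(x,x)=0$.

A ranking compares candidates lexicographically. The *language* it generates is the set of forms which are optimal for some input. The ranking *fixes* $x$ if $x$ is optimal for the input $x$. It is *idempotent* if it fixes every form in its language, so that it has no chain shifts. Ties between candidates are allowed, though none of the reanalyses constructed below needs them. In these terms, Magri's assumptions read as follows.

**Assumption 1 (Idempotency)** *Every ranking of the constraint set is idempotent.* ■

**Assumption 2 (Discernibility)** *If $y\in Gen(x)$ and $y\ne x$, then $F(x,y)>0$ for some faithfulness constraint $F$.* ■

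**Assumption 3 (Symmetry)** *If $y\in Gen(x)$, then $x\in Gen(y)$.* ■

I call two distinct forms *neighbors* if they are candidates of each other. By assumption 2, a fixed form is its own unique optimal output.

A partial ranking *generates* $L$ if all its total refinements do. It is *$\mathscr F$-simple* if it leaves any two faithfulness constraints unordered. A language is $\mathscr F$-simple if such a partial ranking generates it.

The *error-driven ranking algorithm* (EDRA) keeps a numerical value for each constraint. The faithfulness constraints start at $0$ and the $m$ markedness constraints at $\theta>0$. Given a licit form $x$, the algorithm takes $x$ as both input and winner, and picks another candidate of $x$ as loser. A constraint is winner-preferring (loser-preferring) if it assigns fewer (more) violations to the winner than to the loser.

(1) An *error* occurs if some loser-preferring constraint has a value at least as large as that of every winner-preferring constraint. Each such loser-preferring constraint is then lowered by $1$, and each winner-preferring constraint is raised by $p\ge 0$.

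The algorithm is *demotion-only* if $p=0$. It has *converged* on $L$ once no form of $L$ can cause an error, whatever the loser. A *final ranking* is any ranking which respects the strict inequalities among the values at convergence. A final ranking thus fixes every form of $L$.

**Theorem 1 (Magri 2013a, theorem 3)** *Under assumptions 1–3, suppose that the EDRA converges on an $\mathscr F$-simple language $L$, and that no faithfulness constraint ever exceeds the value $\theta-m$. Then every final ranking generates $L$.* ■

## 2. The problem of reanalysis

Magri's running example, which comes from Lombardi (1999) and Prince and Tesar (2004), concerns voicing in two obstruent classes, stops and fricatives. Consider instead $k$ classes, indexed by $[k]=\{1,\dots,k\}$. Class $i$ has a voiceless member $\mathsf p_i$ and a voiced member $\mathsf b_i$. Leaving out the vowels, a *word* is a non-empty cluster of these segments, and an *utterance* is a non-empty sequence of words. The forms are the utterances, and *Gen* changes only voicing. The $2k+1$ constraints are those in (2), where AGREE penalizes adjacent segments of a word which differ in voicing.

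(2) $\quad F_i=$ IDENT[voicing of class $i$], $\quad M_i={}^*\mathsf b_i$, $\quad$ AGREE

For $A\subseteq[k]$, consider any ranking of the shape (3).

(3) $\quad$ AGREE $\;\gg\;\{F_i: i\in A\}\;\gg\;\{M_1,\dots,M_k\}\;\gg\;\{F_i: i\notin A\}$

Each word surfaces either entirely voiced or entirely voiceless, and only a high faithfulness constraint can favor the voiced option. The ranking therefore generates the language (4).

(4) $L_A$ consists of the utterances in which each word is either entirely voiceless, or entirely voiced and contains some $\mathsf b_i$ with $i\in A$.

Let $\mathscr V_k$ be the family of these $2^k$ languages. The rankings (3) put some faithfulness constraints above others, so they do not fit theorem 1. A different constraint set might.

In general, a *family* $\mathscr L$ is a finite set of non-empty subsets of $X$. A member is *least* if it is contained in all the others, as $L_\varnothing$ is in $\mathscr V_k$.

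(5) a. A *strong analysis* of $\mathscr L$ is a typology on $X$ which satisfies assumptions 1–3 and in which each $L\in\mathscr L$ is $\mathscr F$-simple.

b. A *weak analysis* of $\mathscr L$ is a typology on $X$ which satisfies assumptions 2–3 and in which each $L\in\mathscr L$ is generated by an $\mathscr F$-simple partial ranking whose refinements are all idempotent.

Let $m_{\rm strong}(\mathscr L)$ and $m_{\rm weak}(\mathscr L)$ be the smallest numbers of markedness constraints in such analyses. The analyst may choose *Gen*, use any number of faithfulness constraints, assign arbitrary numbers of violations, and generate extra languages outside $\mathscr L$. A lower bound therefore holds for every substantive theory of the constraints which meets the assumptions.

Related work on restrictiveness takes the constraint set as given. It studies the complexity of finding a restrictive ranking (Magri 2013b), the height reached by the faithfulness constraints (Magri 2014), and the choice of the loser (Magri and Kager 2015).

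The closest precedent I know for the present question is the debate on positional faithfulness (Beckman 1998) versus positional markedness. Jesney (2016) shows that, in OT, positional faithfulness can license a structure in either of two contexts, while the usual positional markedness constraints cannot (see also McCarvel and Kaplan 2019). The pattern (4) is disjunctive in the same way. Her argument compares particular constraint sets, whereas the bounds below range over all of them.

## 3. The cost of reanalysis when every grammar is idempotent

Call a subset of $X$ a *filter*, thinking of it as the set of forms that satisfy an inviolable condition. Let $\varphi(\mathscr L)$ be the smallest number of filters such that each language of $\mathscr L$ is the intersection of some of them, the empty intersection being $X$. This is the Boolean rank of the matrix which records which forms are illicit in which languages.

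**Theorem 2** ***(a)** Under assumptions 1–3, let $L_0$ be an $\mathscr F$-simple language. Each markedness constraint can be assigned one filter, in such a way that every $\mathscr F$-simple language containing $L_0$ is an intersection of some of these filters.*

***(b)** Every family satisfies $m_{\rm strong}(\mathscr L)\le\varphi(\mathscr L)$. If $\mathscr L$ has a least member, then $m_{\rm strong}(\mathscr L)=\varphi(\mathscr L)$.* ■

Above a known most restrictive pattern, the languages covered by theorem 1 can thus be learned with no ranking at all. It suffices to start with all $m$ filters and discard those that the data violate, as in Valiant's (1984) algorithm for conjunctions. The next theorem shows how much of the economy of OT is lost in this way.

**Theorem 3** ***(a)** The voicing typology (2) satisfies assumptions 1–3, and $m_{\rm strong}(\mathscr V_k)=2^k$.*

***(b)** If $\mathscr L$ is the family of all languages of a typology which has $n$ constraints and satisfies assumption 1, then $m_{\rm strong}(\mathscr L)<2^n$. For each $n\ge3$, some typology with $n$ constraints satisfies assumptions 1–3 and has $m_{\rm strong}(\mathscr L)\ge 2^{n-2}$.* ■

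For the voicing patterns, nothing is better than one constraint per language. In general, the worst-case cost of bringing a typology under theorem 1 is $2^n$, up to a factor of four.

## 4. The cost of reanalysis when other grammars may have chain shifts

Magri's proof uses assumption 1 for two rankings only, the target ranking and the final one. This motivates the weak analyses in (5b).

An *utterance family* is a family over the set $X=W^+$ of non-empty sequences of words from a countable set $W$, each of whose languages has the form $V^+$ for some $V\subseteq W$. The sets $V$ of licit words are arbitrary, and need not come from OT. The *height* of a family is the largest $h$ for which it contains a chain $K_0\subsetneq\dots\subsetneq K_h$. Logarithms are in base 2.

**Theorem 4** *Let $\mathscr L$ be an utterance family with a least member, $N\ge2$ languages and height $h$. Put $w=(N-1)/h$. Then $\mathscr L$ has a weak analysis with a single faithfulness constraint and $m$ binary markedness constraints, where*

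(6) $\quad m\;\le\;2+h\,(\log w+\log\log 2w+4).$

*Let the demotion-only EDRA run on this analysis with an integer $\theta\ge2$. For any target $L\in\mathscr L$, any order of the data and any choice of losers, it makes at most $(\theta+1)m$ errors. At convergence, every final ranking is idempotent and generates exactly $L$.* ■

With $\theta=m$, the condition on ranking values in theorem 1 holds. With $\theta=2$, there are at most $3m$ errors.

The family $\mathscr V_k$ has $h=k$ and $N=2^k$, so (6) gives $m\le k^2+5k+2$. For $k=20$, a weak analysis needs at most 502 markedness constraints, while a strong one needs 1,048,576.

To compare theorem 4 with other models, let an *error-driven learner* be any deterministic device of the following kind. Each of its states accepts some set of forms. It changes state only on receiving a form it does not accept, which counts as an error. Its memory and computing power are unlimited. It *learns* $L$ if it ends up accepting exactly $L$ on every sequence from $L$ in which each form of $L$ recurs forever.

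**Theorem 5** ***(a)** If $\mathscr L$ has height $h$, then $m_{\rm weak}(\mathscr L)\ge h$. Furthermore, any error-driven learner which learns every member of $\mathscr L$ makes at least $h$ errors in some run.*

***(b)** For all integers $h\ge1$ and $w\ge2$, some utterance family with a least member, height $h$ and $N=hw+1$ languages has $m_{\rm weak}\ge h\log(w+1)$.*

***(c)** If the forms are restricted to utterances of at most $\ell\ge1$ words, then $m_{\rm weak}(\mathscr V_k)\ge 2^k\big/\sum_{j\le\ell}\binom kj$.* ■

By (a), the bound of $3m$ errors is within a factor $O(\log N)$ of the best error-driven learner, for *each* family covered by theorem 4. By (b), the ratio between (6) and the true worst case tends to $1$ as $w$ grows. By (c), utterances are essential: on single words, even a weak analysis of $\mathscr V_k$ needs $2^k/(k+1)$ markedness constraints.

## 5. Proofs of theorems 2 and 3

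Following Magri, call a ranking *tripartite* if it consists of a sequence $\pi$ of markedness constraints, then all the faithfulness constraints, then the remaining markedness constraints. I call $\pi$ its *top*. Every $\mathscr F$-simple partial ranking has a tripartite refinement, whose top consists of the markedness constraints that dominate some faithfulness constraint.

Write $y<_\pi x$ if the first constraint of $\pi$ which distinguishes $x$ from $y$ prefers $y$. Let $\mathrm{Min}(\pi)$ be the set of forms $x$ with no neighbor $y<_\pi x$.

**Lemma 1** *Under assumptions 2–3, consider a tripartite ranking with top $\pi$.*

*(a) It fixes exactly the forms in $\mathrm{Min}(\pi)$.*

*(b) Two neighbors which both lie in $\mathrm{Min}(\pi)$ tie on every constraint of $\pi$.*

*(c) If the ranking is idempotent, each $x\notin\mathrm{Min}(\pi)$ has a neighbor $y\in\mathrm{Min}(\pi)$ which is $<_\pi$-minimal in $Gen(x)$. In particular, $y<_\pi x$.* ■

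*Proof.* (a) A neighbor $y<_\pi x$ beats $x$. Any other neighbor either loses on $\pi$, or ties on $\pi$ and then loses on faithfulness by assumption 2. (b) By symmetry, neither form is $<_\pi$ the other. (c) Take any optimal output of $x$. □

In any analysis, strong or weak, each language of the family is thus $\mathrm{Min}(\pi)$ for the top $\pi$ of an idempotent tripartite ranking. Conversely, if all tripartite rankings with top $\pi$ are idempotent, then $\mathrm{Min}(\pi)$ is $\mathscr F$-simple. Indeed, these rankings are the refinements of a single $\mathscr F$-simple partial ranking.

*Proof of theorem 2(a).* Write $L_0=\mathrm{Min}(\pi_0)$. Assign to each markedness constraint $M$ the filter (7).

(7) $\quad\Phi_M=\{x : M(x)=M(y)\text{ for every }y\in Gen(x)\cap L_0\}$

Let $L=\mathrm{Min}(\pi)$ contain $L_0$. I claim that $L=\bigcap_{M\in\pi}\Phi_M$. The inclusion from left to right follows from lemma 1(b).

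For the converse, take $x\notin L$. Let $\sigma$ consist of $\pi$ followed by the constraints of $\pi_0$ which are not in $\pi$, in their $\pi_0$-order. This sequence has the property (8).

(8) $v<_\sigma v'$ if and only if either $v<_\pi v'$, or else $v$ and $v'$ tie on $\pi$ and $v<_{\pi_0}v'$.

Hence $\mathrm{Min}(\sigma)\subseteq L$, and $x\notin\mathrm{Min}(\sigma)$. By assumption 1, a tripartite ranking with top $\sigma$ is idempotent. (This is the step which is unavailable in a weak analysis.) Lemma 1(c) gives a neighbor $y\in\mathrm{Min}(\sigma)$ of $x$ which is $<_\sigma$-minimal in $Gen(x)$. It is then also $<_\pi$-minimal in $Gen(x)$. As $x\notin \mathrm{Min}(\pi)$, it follows that $y<_\pi x$.

Suppose that $y\notin L_0$. By lemma 1(c), $y$ has a neighbor $z\in L_0$ with $z<_{\pi_0}y$. Both $y$ and $z$ lie in $L$, so they tie on $\pi$ by lemma 1(b). By (8), $z<_\sigma y$, which contradicts $y\in\mathrm{Min}(\sigma)$.

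Thus $y\in Gen(x)\cap L_0$. Since $y<_\pi x$, some $M\in\pi$ distinguishes $x$ from $y$, and $x\notin\Phi_M$. □

*Proof of theorem 2(b).* For the lower bound, apply part (a) to the least member.

For the upper bound, turn each filter into a markedness constraint, violated once by the forms outside it. Let $Gen(x)=X$, and take any single faithfulness constraint $F$ which satisfies assumption 2. (To exclude ties, let $F(x,y)$ for $y\neq x$ be the position of $y$ in an enumeration of $X$.)

Every ranking is now tripartite, with some top $\pi$. Its optimal outputs are $<_\pi$-minimal in all of $X$, so they are fixed, and assumption 1 holds. If $L$ is the intersection of the filters listed in $\pi$, then $\mathrm{Min}(\pi)=L$, because $L$ is non-empty. □

*Proof of theorem 3(a).* Assumptions 2 and 3 are clear. Assumption 1 follows by the triangle-inequality argument of Magri (2018), which runs as follows. Suppose that $y$ is optimal for $x$, but $z$ beats $y$ for the input $y$. Then $z\in Gen(x)$ and
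$$F_i(x,z)-F_i(x,y)\le F_i(y,z)-F_i(y,y)$$
for each $i$. The markedness differences do not depend on the input. So $z$ also beats $y$ for the input $x$, a contradiction.

By theorem 2(b), it remains to show that $\varphi(\mathscr V_k)=2^k$. The languages themselves provide $2^k$ filters. The lower bound is a fooling-set argument (Kushilevitz and Nisan 1997). For $A\ne[k]$, let $x_A$ be the word made of the segments $\mathsf b_i$ with $i\notin A$. Let $x_{[k]}=\mathsf p_1\mathsf b_1$. By (4), these words satisfy (9).

(9) $\quad x_A\notin L_B\iff B\subseteq A$

Among the filters used for $L_A$, choose one which excludes $x_A$. If the same filter is chosen for $A$ and $B$, then $x_A\notin L_B$ and $x_B\notin L_A$. By (9), $A=B$. □

*Proof of theorem 3(b).* For each non-empty set $P$ of constraints, define a filter $\Psi_P$. It excludes $x$ if and only if, for the input $x$, some candidate does at least as well as $x$ on all of $P$ and strictly better on some member of $P$.

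A form fixed by a ranking lies in $\Psi_P$ for every initial segment $P$ of that ranking. Conversely, suppose that $y$ beats $x$ for the input $x$. Then $x\notin\Psi_P$ for the initial segment $P$ which ends with the first constraint distinguishing them. By assumption 1, each language is therefore the intersection of the filters of its initial segments. Theorem 2(b) gives $m_{\rm strong}\le2^n-1$. (The description of rankings through their initial segments is familiar from Merchant and Riggle 2016.)

For the lower bound, let $k=n-2$ and consider $k$ privileged positions which may overlap. The forms are $\mathsf p_S$ and $\mathsf b_S$ for $S\subseteq[k]$, standing for a voiceless and a voiced segment which occupy exactly the positions in $S$. *Gen* changes only voicing. The $n$ constraints are \*VOICE, a general IDENT, and a positional IDENT$_i$ for each $i\in[k]$. Assumptions 1–3 hold as in part (a).

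Rank above \*VOICE exactly the constraints IDENT$_i$ with $i\in A$. The resulting language contains every $\mathsf p_S$, and contains $\mathsf b_S$ if and only if $S\cap A\ne\varnothing$. These $2^k$ languages have a least member, and they satisfy (9) with $x_A=\mathsf b_{[k]\setminus A}$. They alone therefore require $2^{n-2}$ markedness constraints. □

## 6. Proofs of theorems 4 and 5

The following lemma isolates the central step of Magri's proof of theorem 1.

**Lemma 2** *Suppose that a ranking fixes $g$, that $v$ is a neighbor of $g$, and that some markedness constraint ranked above all faithfulness constraints distinguishes them. Then $g$ beats $v$ for every input which has both as candidates.* ■

*Proof.* The highest markedness constraint which distinguishes $g$ from $v$ is above all faithfulness constraints. It thus decides between them for every input. For the input $g$, it decides in favor of $g$. □

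The idea behind theorem 4 is to repair the illicit forms of a language by mapping them to one utterance which identifies that language. The constraints then only need to tell these special utterances apart.

*Proof of theorem 4.* Let $L_0$ be the least member. The proof has five steps.

*Step 1: levels and witnesses.* Let the *level* $\rho(L)$ be the largest number of steps in a chain of $\mathscr L$ from $L_0$ to $L$. The levels are $0,\dots,h$. Let $N_t\ge1$ be the number of languages of level $t$, so that $N_0=1$.

For each $L$, form an utterance $r_L$, its *witness*, by concatenating one word of $L$ and, for each $K\in\mathscr L$ with $L\not\subseteq K$, one word in $L\setminus K$. A language which properly contains $L$ has a higher level. Hence (10) holds.

(10) $r_L\in L$, and $r_L\notin K$ whenever $K\ne L$ and $\rho(K)\le\rho(L)$.

In particular, distinct languages have distinct witnesses. A witness packs a tell-tale set in the sense of Angluin (1980) into a single form, and the arrangement by levels resembles recursive teaching (Zilles et al. 2011).

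Since $L_0$ is infinite, it contains distinct forms $u,y_0,\dots,y_h$ which are not witnesses. Choose also a form $z$ which is not a witness and lies in no language of $\mathscr L$ other than possibly $X$. To obtain one, concatenate an illicit word from each language other than $X$, and repeat the result as often as needed. As $N\ge2$, we have $L_0\neq X$ and so $z\notin L_0$.

Call a form *plain* if it is not a witness, not one of the $y_t$, and not $z$. Thus $u$ is plain.

*Step 2: the typology.* The pairs of neighbors are exactly those in (11).

(11) a. $r_L$ and $x$, whenever $x\notin L$ and $x$ is either plain or the witness of a language of level below $\rho(L)$;

b. $r_L$ and $y_{\rho(L)}$;

c. $z$ and $u$.

Take any single faithfulness constraint $F$ which satisfies assumption 2.

For each level $t$, let $k_t$ be the least $k\ge1$ with $\binom{k}{\lceil k/2\rceil}\ge N_t$. Introduce one markedness constraint $C_t$ and a set $\mathscr D_t$ of $k_t$ further ones. Give the languages $L$ of level $t$ distinct *codes* $D(L)\subseteq\mathscr D_t$ of size $\lceil k_t/2\rceil$. The codes of a level are non-empty, and none contains another. Each form violates once the constraints listed for it in (12), and satisfies all the others.

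(12)

| form | constraints $C_s$ violated | code constraints violated |
|---|---|---|
| plain | all | none |
| $y_t$ | those with $s>t$ | none |
| $r_L$ with $\rho(L)=t$ | those with $s\ne t$ | $\mathscr D_t\setminus D(L)$, and all of $\mathscr D_s$ for $s<t$ |
| $z$ | none | all |

To count the constraints, put $\lambda=\log N_t$ and $k=\lceil\lambda+\log(\lambda+1)+2\rceil$. Then $k+1\le\lambda+\log(\lambda+1)+4\le4(\lambda+1)$, so
$$\binom{k}{\lceil k/2\rceil}\ge\frac{2^k}{k+1}\ge N_t .$$
Level $t$ thus uses at most $\log N_t+\log\log 2N_t+4$ constraints, and level $0$ uses two. This bound is concave in $N_t$, and $N_1+\dots+N_h=hw$. Jensen's inequality gives (6).

*Step 3: the typology is a weak analysis.* If $X$ belongs to $\mathscr L$, it is generated idempotently by putting $F$ on top. So fix $L\ne X$ of level $t$. Let $\pi$ list $D(L)$ in any order, followed by $C_t$. By (12), the forms fall into three classes.

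- The *good* forms violate nothing in $\pi$. They are $r_L$ and the $y_s$ with $s\ge t$. All lie in $L$.
- The *neutral* forms violate only $C_t$ within $\pi$. They are the plain forms, the $y_s$ with $s<t$, and the witnesses of level below $t$. All of them violate every $C_s$ with $s\ge t$.
- The *bad* forms violate some member of $D(L)$. They are $z$ and the witnesses $r_K$ with $K\ne L$ and $\rho(K)\ge t$. None lies in $L$, by (10) and the choice of $z$.

In the order $<_\pi$, good forms precede neutral forms, which precede bad forms. The neighbor relation has the three properties in (13).

(13) a. Each neutral form outside $L$ has the good neighbor $r_L$.

b. Each bad witness $r_K$ has the good neighbor $y_{\rho(K)}$. The only neighbor of $z$ is the neutral form $u\in L$.

c. No neutral form in $L$ has a good neighbor.

The first two are immediate from (11). For the third, inspect the neighbors of the good forms. Those of $y_s$ with $s\ge t$ are witnesses of level $s$, which are not neutral. Those of $r_L$ are forms outside $L$, witnesses of higher level, and $y_t$. None of these is a neutral form in $L$.

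By (13c), every form of $L$ lies in $\mathrm{Min}(\pi)$. By (13a–b), no other form does. Moreover, under any tripartite ranking with top $\pi$, the form $z$ is mapped to $u$, and every other form outside $L$ is mapped to a good form. All these rankings are thus idempotent and generate $L$, as (5b) requires.

*Step 4: the run of the EDRA.* The winner is always faithful. So $F$ is always winner-preferring, and it keeps the value $0$. By (1), a constraint is then lowered only from a non-negative value, and no value falls below $-1$. Each error lowers some markedness constraint, so there are at most $(\theta+1)m$ errors.

If the target is $X$, a final ranking fixes every form and there is nothing more to prove. Otherwise, keep the notation of step 3. No form of $L$ violates a member of $D(L)$, so these constraints keep the value $\theta$.

Next I bound the fall of $C_t$, in the manner of Tesar and Smolensky (1998). Suppose that $C_t$ is loser-preferring. Then the winner is neutral and the loser is not. By (13c), the loser is bad. Hence a member of $D(L)$, with value $\theta$, is winner-preferring. So $C_t$ can only be lowered from the value $\theta$. It stays at or above $\theta-1\ge1$, and thus above $F$.

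At convergence, any constraint which prefers some loser to a winner in $L$ has a value below $\theta$. The winner $u$ with the loser $z$ shows this for every $C_s$. The winner $r_L$ with the loser $y_t$ shows it for every code constraint violated by $r_L$.

So $u$ and the good forms violate no constraint of value $\theta$, whereas each bad form violates one. The constraints of value $\theta$ outrank all the others, which gives (14).

(14) Under a final ranking, $u$ and the good forms beat every bad form with which they compete.

*Step 5: the final rankings.* A final ranking fixes every form of $L$. It remains to show that each optimal output $v$ of a form $x\notin L$ lies in $L$.

If $x=z$, then $v=u$ by (14). Otherwise $x$ has a good candidate by (13a–b), so $v$ is not bad by (14). Suppose for a contradiction that $v$ is neutral and outside $L$. There are two cases.

- Suppose that $x$ is neutral. By (13a), $r_L$ is both a candidate of $x$ and a neighbor of $v$. The ranking fixes $r_L$, and $C_t$ distinguishes $r_L$ from $v$. By lemma 2, $r_L$ beats $v$.
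- Suppose that $x$ is a bad witness, of level $s\ge t$. Its candidate $y_s$ violates no markedness constraint except the $C_j$ with $j>s$, which $v$ violates too. So no markedness constraint prefers $v$ to $y_s$. The constraint $C_t$ prefers $y_s$ and outranks $F$. Hence $y_s$ beats $v$.

Both cases contradict the optimality of $v$. The final ranking therefore generates $L$ and is idempotent. □

*Proof of theorem 5(a).* Let $K_0\subsetneq\dots\subsetneq K_h$ be a chain, and write $K_t=\mathrm{Min}(\pi_t)$ in a weak analysis. For $t<h$, take $x\in K_{t+1}\setminus K_t$. By lemma 1(c), $x$ has a neighbor $y\in K_t$ from which some $M_t\in\pi_t$ distinguishes it. Both forms lie in $K_s$ for every $s>t$. By lemma 1(b), $M_t\notin\pi_s$ for $s>t$. The constraints $M_0,\dots,M_{h-1}$ are thus distinct.

The bound on errors is the standard argument going back to Gold (1967). Train the learner on $K_0$ until it accepts exactly $K_0$. The data so far also belong to $K_1$, so continue with $K_1$ until it accepts exactly $K_1$, and so on. Each of the $h$ changes of state requires an error. □

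*Proof of theorem 5(b).* Take words $a$ and $a_{t,i}$ for $t\in[h]$ and $i\in[w]$. The family consists of $\{a\}^+$ and the languages (15).

(15) $\quad L_{t,i}=\big(\{a\}\cup\{a_{s,j}: s<t,\ j\in[w]\}\cup\{a_{t,j}:j\ne i\}\big)^+$

It has a least member, height $h$, and $hw+1$ languages. In a weak analysis, write $L_{t,i}=\mathrm{Min}(\pi_{t,i})$. Let $\mathscr C_t$ be the set of constraints which occur in some $\pi_{t,i}$ but in no $\pi_{s,j}$ with $s>t$. These $h$ sets are disjoint, so it suffices to show that each has at least $w$ non-empty subsets.

Fix $t$. By lemma 1(c), the word $x_i=a_{t,i}$ has a neighbor $v_i\in L_{t,i}$ with $v_i<_{\pi_{t,i}}x_i$. Both forms lie in every $L_{s,j}$ with $s>t$. Lemma 1(b) thus gives (16).

(16) Any constraint of any $\pi_{t,j}$ which distinguishes $x_i$ from $v_i$ belongs to $\mathscr C_t$.

Let $Q_i$ be the initial segment of $\pi_{t,i}$ which ends with the first constraint distinguishing $x_i$ from $v_i$, and put $P_i=Q_i\cap\mathscr C_t$. By (16), exactly one member of $P_i$ distinguishes $x_i$ from $v_i$, and it prefers $v_i$. In particular, $P_i$ is non-empty.

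Suppose that $P_i=P_j$ with $j\ne i$. By (16) again, that member is the only constraint of $Q_j$ which distinguishes $x_i$ from $v_i$. Hence $v_i<_{\pi_{t,j}}x_i$, and $x_i\notin L_{t,j}$. This contradicts (15). So $P_1,\dots,P_w$ are distinct. □

*Proof of theorem 5(c).* Write $L_A=\mathrm{Min}(\pi_A)$ in a weak analysis, and let $x_A$ be as in (9). By lemma 1(c), $x_A$ has a neighbor $v_A\in L_A$ from which some $M_A\in\pi_A$ distinguishes it. From each voiced word of $v_A$, pick one class in $A$ which occurs in that word. This yields a set $J_A\subseteq A$ of size at most $\ell$ such that $v_A\in L_B$ whenever $J_A\subseteq B$.

Suppose that $(M_A,J_A)=(M_B,J_B)$. Then $v_A\in L_B$, and the constraint $M_A\in\pi_B$ distinguishes $v_A$ from its neighbor $x_A$. By lemma 1(b), $x_A\notin L_B$, so $B\subseteq A$ by (9). In the same way, $A\subseteq B$.

The $2^k$ pairs $(M_A,J_A)$ are thus distinct, and $m\sum_{j\le\ell}\binom kj\ge2^k$. □

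## 7. Conclusions

The reach of Magri's theorem depends on which grammars are required to be idempotent. If all of them are, then above a most restrictive pattern the theorem covers only what the same number of inviolable filters can describe. Disjunctive licensing then makes reanalysis exponentially expensive. If only the target and final grammars are, the same learner handles every utterance family with a least member, with a number of errors within a factor $O(\log N)$ of the best possible. The difference lies in grammars which are never targets: any weak analysis of $\mathscr V_k$ with fewer than $2^k$ markedness constraints must predict a chain shift somewhere else in its typology.

Theorem 4 concerns what the ranking logic of OT permits, and is not a phonological proposal. Its constraints and candidates are tailored to the family, though not to the target. It bounds the number of errors, and says nothing about how long the learner waits for an informative utterance. The lower bounds need no such qualification, since they apply in particular to phonologically natural constraints. It remains open whether any natural constraint set achieves the exponential saving that chain shifts make possible.
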